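# Streaming Arms into Low-Rank Clusters: Tight Bounds for Coordinate Basis Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Coordinate Basis Linear Bandit (CBL) of Yang, Xie and Lian splits a finite arm set into $M$ clusters of rank at most $l$ and has regret $\widetilde O(l\sqrt{MT})$. It needs all arms in advance. We determine, up to logarithmic factors, the cost of forming the clusters as the arms arrive. Suppose that $K$ clusters suffice in hindsight and that the partition may be rebuilt $\rho$ times. The best worst-case ratio $M/K$ is $1+l/(\rho+1)$ for randomized rules and $l+l^2/(\rho+1)$ for deterministic rules. The lower bounds are unconditional and use streams of length polynomial in $l$ and $\rho$. Without rebuilds, the best worst-case regret of CBL on a stream is $\widetilde\Theta(l^{3/2}\sqrt{KT})$ with randomized clustering and $\widetilde\Theta(l^2\sqrt{KT})$ with deterministic clustering.

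## 1 Introduction

Optimistic algorithms for linear bandits, such as OFUL (Abbasi-Yadkori et al., 2011), update a $d\times d$ matrix after every pull. Yang, Xie and Lian (2026a) avoid this by partitioning the arms into clusters of rank at most $l$ and running a separate regression in each. An update then costs $O(l^2)$, and the regret grows with the square root of the number of clusters.

Their analysis covers a fixed arm set, and they leave varying arm sets open. They supply two operations for that setting: inserting an arm into a cluster, and re-clustering when the rank bound is exceeded. The regret proof survives insertions. The open issue is how many clusters the insertions create, compared with the number $K$ needed in hindsight.

We settle this up to logarithmic factors. In the last two rows below, every entry is both an upper and a lower bound.

| Clustering | $M/K$, no rebuilds | $M/K$, $\rho$ rebuilds | CBL regret, no rebuilds |
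|---|---|---|---|
| Offline optimum | $1$ | $1$ | $l\sqrt{KT}$ |
| Online, randomized | $l$ | $1+l/(\rho+1)$ | $l^{3/2}\sqrt{KT}$ |
| Online, deterministic | $l^2$ | $l+l^2/(\rho+1)$ | $l^2\sqrt{KT}$ |

The paper makes two contributions.

- **Lower Bounds for Every Clustering Rule.** We construct streams that repeatedly make nearly full clusters obsolete while revealing little about the optimal partition. The bounds allow unlimited computation. Without rebuilds, a polynomial loss remains even if the rule may exceed the rank bound by $l^{1-\epsilon}$.
- **Matching Rules.** We give rules that attain these bounds in any ambient dimension. They are not computationally efficient, but they show that the exponents are exact.

## 2 Related Work

**Linear Bandits.** OFUL handles varying arms with regret $\widetilde O(d\sqrt T)$, and Jin (2026) studies the minimax regret for adaptively chosen action sets. Neither restricts the learner to separate low-rank regressions. The clustered methods of Yang, Xie and Lian (2026a,b) treat a fixed finite arm set.

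**Covering Points by Subspaces.** Langerman and Morin (2005) solve the offline problem exactly by branching over partially specified subspaces. Covering by two hyperplanes is already NP-hard (Bentert et al., 2026). We know of no earlier bounds on the optimal competitive ratio of the online problem for general $l$.

**Online Set Cover.** The closest result is that of Alon et al. (2009). For a known system of $m$ sets on $n$ elements, they obtain the deterministic ratio $O(\log m\log n)$ and a nearly matching lower bound. Neither bound transfers directly. Our set system is infinite, and a cluster's span can keep growing, so the rule need not commit to a set.

Our upper bound adapts their weight doubling to the branching tree of Langerman and Morin, in the manner of the experts construction of Ben-David et al. (2009). The rounding uses $\epsilon$-nets (Haussler and Welzl, 1987; Brönnimann and Goodrich, 1995) and dyadic blocks (Bentley and Saxe, 1980).

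Our lower bound uses grid points on parallel hyperplanes, a standard configuration in incidence geometry (see Singer and Sudan, 2022). It also uses the fact that a random integer kernel can contain many sign vectors but no sparse vector. Bhattiprolu et al. (2025) exploit this phenomenon for hardness of approximation.

## 3 Problem Setting

### 3.1 Notation and Definition

Write $[n]=\{1,\dots,n\}$. For a finitely supported measure $w$ on subspaces, $|w|$ is its total mass and $w[x]$ is the mass of the subspaces containing $x$. The unit mass at $V$ is $\delta_V$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(lNT)$. Ranks are exact, and $l\ge2$.

### 3.2 Online Clustering

Nonzero arms $x_1,x_2,\dots\in\mathbb R^d$ arrive one at a time, with a known bound $N$ on their number. Let $K_i$ be the least number of subspaces of dimension at most $l$ that cover the first $i$ arms. Let $K$ be its final value.

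A *rule* maintains a partition of the arms seen so far into clusters of rank at most $l$. On each arrival it does one of two things:

- It *inserts* the arm into an existing or a new cluster.
- It *rebuilds*, choosing any valid partition of all arms so far. This is allowed at most $\rho$ times.

The *total rank* of a partition is the sum of its clusters' ranks. Let $M$ and $D$ be the largest number of clusters and the largest total rank at any time. An *oblivious* stream is independent of the rule's coins. An *adaptive* adversary sees the current partition.

### 3.3 Stochastic Linear Bandits

Arms may arrive before any of $T$ rounds, and they remain available. Pulling $x$ returns $\langle\theta^*,x\rangle$ plus conditionally $1$-sub-Gaussian noise, where $\|x\|,\|\theta^*\|\le1$. Regret is measured against the best available arm in each round.

*Streaming CBL* uses a rule with no rebuilds. Cluster $k$ keeps $\Sigma_k=I+\sum xx^\top$ and the ridge estimate $\hat\theta_k$, both computed from its own pulls. The learner plays an arm with the largest index

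$$
\langle\hat\theta_k,x\rangle+\beta\|x\|_{\Sigma_k^{-1}},
\qquad
\beta=1+\sqrt{l\ln(1+T/l)+2\ln(NT)},
$$

where $k$ is the cluster of $x$. This is the sentinel strategy of CBL, with the radius fixed for the horizon and each sentinel refreshed after a pull or an insertion.

## 4 Algorithm

### 4.1 Limitations of Existing Approaches

The CBL warm-up puts each arm into the first cluster that can take it. Take two independent $l$-dimensional subspaces and present generic arms from them alternately. A full cluster holds $l$ consecutive arms and spans neither subspace, so it accepts no later arm. The warm-up therefore opens $\lceil N/l\rceil$ clusters although $K=2$.

### 4.2 Weighted Subspace Insertion

Let $\Lambda=\Theta(\log(lN))$ be the least positive integer with $2^\Lambda\ge128\Lambda^2lN$. Put

$$
G=1+\frac l{\rho+1},\qquad \tau=64\Lambda^2G,
$$

so that $\tau N\le2^\Lambda$.

**Weights on Subspaces.** The rule maintains a measure $w$ on subspaces of dimension at most $l$. It also *selects* some subspaces, as described below, and gives each its own cluster.

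> **Algorithm 1: Weighted Subspace Insertion.** Start the first epoch with $w=\delta_{\{0\}}$. When $x_i$ arrives:
>
> 1. While $w[x_i]<1$, do the following.
>    - *Step.* Add to $w$ the measure
>      $$\sum_{V\ni x_i}w(V)\,\delta_V+2^{-\Lambda}\sum_{V\not\ni x_i,\ \dim V<l}w(V)\,\delta_{V+\mathbb Rx_i}.$$
>    - *Halving.* If now $|w|\ge\tau K_i$, replace $w$ by $w/2$, partition the earlier arms optimally, forget all selections, and start a new epoch.
> 2. Put $x_i$ in the cluster of a selected subspace containing it. If there is none, open a singleton cluster.

**Lemma 1.** *Algorithm 1 makes fewer than $\min\{l,\rho+1\}$ halvings and at most $3Nl\Lambda$ steps. At all times $|w|\le2\tau K$.*

**Selection.** Within an epoch write $w=\nu_1+\dots+\nu_j$, where $\nu_1$ is the initial measure and the other terms come from steps. When $\nu_j$ appears, the two versions act as follows.

- The *randomized* version selects each $V$ independently with probability $\min\{1,2\Lambda\nu_j(V)\}$.
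- The *deterministic* version considers each dyadic interval $J$ of indices ending at $j$, with $\nu_J=\sum_{j'\in J}\nu_{j'}$. It selects a smallest family in the support of $\nu_J$ that covers every $x\ne0$ with $\nu_J[x]\ge1/\Lambda$.

The next lemma bounds the size of this family independently of $d$. Both lemmas are proved in Section 5.3.

**Lemma 2.** *Let $\nu$ be a finitely supported probability measure on subspaces of dimension at most $l$, and let $0<\epsilon\le1$. Some $O((l/\epsilon)\log(2l/\epsilon))$ members of its support cover every $x\ne0$ with $\nu[x]\ge\epsilon$.*

## 5 Theoretical Results

### 5.1 Cluster and Regret Analysis

The lower bound lets the rule use clusters of rank up to $l+b-1$, while $K$ still refers to rank $l$. The original problem is the case $b=1$.

**Theorem 1 (Lower bounds).** *There is a constant $c>0$ such that the following holds for all large $l$. Let $\rho\ge0$ and $1\le b\le l/\log_2^3l$ be integers, and put $G_b=1+l/(b(\rho+1))$. For some $N\le(\rho+1)l^9$:*

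*(a) There is an oblivious random stream of $N$ arms on which every randomized rule has, with probability $1-o(1)$,*
$$M\ge\frac D{2l}\ge\frac{c\,G_b}{\log^4N}\,K.$$

*(b) There is an adaptive adversary presenting $N$ arms against which every randomized rule has, with probability $1-o(1)$,*
$$M\ge\frac D{2l}\ge\frac{c\,(l/b)\,G_b}{\log^4N}\,K.$$

*In particular, every deterministic rule satisfies the bound in (b) on some fixed stream.*

Here $o(1)$ refers to $l\to\infty$.

**Theorem 2 (Upper bounds).** *Both versions of Algorithm 1 use at most $\rho$ rebuilds. On every fixed stream, the randomized version has $M=O(KG\Lambda^3)$ with probability at least $1-1/N$. The deterministic version always has $M=O(KlG\Lambda^5)$.*

About $l$ rebuilds thus remove the polynomial loss for randomized rules. A deterministic rule still loses a factor $\widetilde\Omega(l)$ with any polynomial number of rebuilds.

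**Theorem 3 (Regret).** *Let $\rho=0$.*

*(a) With probability at least $1-1/N-1/T$, streaming CBL with the randomized version of Algorithm 1 has regret $\widetilde O(l^{3/2}\sqrt{KT})$ on oblivious streams. With the deterministic version, the bound is $\widetilde O(l^2\sqrt{KT})$ on all streams.*

*(b) For all large $l$ and every randomized rule, there is a fixed stream of $N\le l^9$ arms with the following property. For every $T\ge N^2$, some reward instance gives streaming CBL regret $\widetilde\Omega(l^{3/2}\sqrt{KT})$ with probability at least $1/2$. For deterministic rules the bound is $\widetilde\Omega(l^2\sqrt{KT})$.*

### 5.2 Proof of the Lower Bounds

The stream has $r$ phases. Its optimal clusters come from level sets of a hidden sign vector $a$, and each phase reveals one more direction orthogonal to $a$. To keep up with a phase, the rule must commit many clusters to specific normal vectors. It cannot guess $a$, so the next direction invalidates those clusters. A second group of coordinates lets an adaptive adversary multiply the cost of each phase by about $l/b$.

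**Parameters.** Set

$$
h=b\lceil9\log_2l\rceil,\quad
n=\Big\lfloor\frac l{3h}\Big\rfloor,\quad
m=4\Big\lfloor\frac l{12b}\Big\rfloor,\quad
r=\Big\lfloor\frac n{52\log_2l}\Big\rfloor,\quad
s=\Big\lfloor\frac r2\Big\rfloor,
$$

and $Q=4l^4$, $B=l^{11}$. For large $l$ we have

$$
hn\ge l/4,\qquad n=\Omega(\log^2l),\qquad r=\Omega\Big(\frac l{b\log^2l}\Big),\qquad s=\Omega\Big(\frac n{\log l}\Big).
$$

Take $d=l+h+b$ and decompose orthogonally

$$
\mathbb R^d=(\mathbb R^{n+1})^h\oplus(\mathbb R^b)^m\oplus E,\qquad \dim E\ge l/3.
$$

Call the $h$ copies of $\mathbb R^{n+1}$ *grid blocks* and the $m$ copies of $\mathbb R^b$ *mask blocks*. Every cluster of the rule spans a subspace of codimension at least $h+1$.

**The Hidden Vector.** Draw $a$ uniformly from $\{\pm1\}^n$. Given $a$, draw $v_1,\dots,v_{2r}$ independently and uniformly from $\{-B,\dots,B\}^n\cap a^\perp$.

**Lemma 3.**

*(i) Given $a$, a fixed $u\notin\mathbb Ra$ is orthogonal to $v_j$ with probability at most $l^{-10}$.*

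*(ii) A list of at most $l^8$ nonzero vectors, computed from the $v_j$ and independent randomness, meets $\mathbb Ra$ with probability at most $2l^82^{-n/2}$.*

*(iii) With probability $1-o(1)$, every nonzero $u$ orthogonal to $v_1,\dots,v_r$ has more than $s$ nonzero entries.*

*Proof.* Let $v$ be uniform on the whole box. The law of $\langle a,v\rangle$ does not depend on $a$, and it is symmetric and unimodal on $2Bn+1$ integers. Hence
$$\pi:=\Pr[\langle a,v\rangle=0]\ge(2Bn+1)^{-1}\ge l^{-13}.$$

(i) Two independent linear equations determine two coordinates of $v$ from the others. They therefore hold with probability at most $(2B+1)^{-2}$. Dividing by $\pi$ gives at most $n/(2B+1)\le l^{-10}$.

(ii) If the $v_j$ were uniform on the box and independent of $a$, the probability would be at most $2l^82^{-n}$. The true law is that law conditioned on an event of probability $\pi^{2r}\ge l^{-26r}\ge2^{-n/2}$.

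(iii) Fix $a$ and a set of $s$ coordinates. Consider the space of vectors supported on that set and orthogonal to the $v_j$ drawn so far. It does not contain $a$, since $s<n$. While it is nonzero, (i) shows that the next draw lowers its dimension except with probability $l^{-10}$. To remain nonzero after $r$ draws, it needs at least $r/2$ such exceptions. A union bound over the sets gives $n^s2^rl^{-5r}=o(1)$. ∎

**Lemma 4.** *Let $u\in\mathbb R^n$ have more than $s$ nonzero entries, and let $\xi$ be uniform on $[Q]^n$. Then $\langle u,\xi\rangle$ takes any given value with probability at most $\mu:=2/(Q\sqrt s)$.*

*Proof.* Let $u_1$ be a nonzero entry of least absolute value. Given the other coordinates, at most one value of $\xi_1$ works. None works unless $\sum_{i>1}u_i\xi_i$ lies in a fixed half-open interval of length $Q|u_1|$.

Write $\xi_i=\zeta_i+(Q/2)\epsilon_i$, with $\zeta_i$ uniform on $[Q/2]$ and independent fair bits $\epsilon_i$. Condition on the $\zeta_i$. By Erdős (1945), a sum of at least $s$ fair bits with coefficients of absolute value at least $\gamma$ lies in a half-open interval of length $\gamma$ with probability at most $s^{-1/2}$. Apply this with $\gamma=Q|u_1|/2$ to both halves of the interval. ∎

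**Active Clusters.** The phases are numbered $j=r+1,\dots,2r$. For $\xi\in[Q]^n$ and $Y\subseteq[m]$, define

$$
P_j(\xi)=\operatorname{span}\{(1,\xi),(0,v_1),\dots,(0,v_j)\},
\qquad
F_j(\xi,Y)=P_j(\xi)^h\oplus(\mathbb R^b)^Y\oplus E.
$$

Here $(\mathbb R^b)^Y$ is the sum of the mask blocks indexed by $Y$.

Let $V\supseteq E$ be the span of a cluster. Let $A(V)\subseteq\mathbb R^{n+1}$ be the span of all grid blocks of all vectors in $V^\perp$. Let $I(V)\subseteq[m]$ index the mask blocks on which $V^\perp$ does not vanish. Since $F_j$ is a direct sum over blocks,

$$
F_j(\xi,Y)\subseteq V
\iff
A(V)\perp P_j(\xi)\ \text{ and }\ I(V)\cap Y=\emptyset. \tag{1}
$$

Counting dimensions gives

$$
h+1\le\dim V^\perp\le h\dim A(V)+b\,|I(V)|. \tag{2}
$$

Call the cluster *active* in phase $j$ if $V\supseteq E$ and $A(V)$ is a line $\mathbb R(u_0,u)$ with $u\ne0$ and $u\perp v_1,\dots,v_j$. We call $u$ its *normal*. An active cluster has $I(V)\ne\emptyset$ by (2). Its span contains $(A(V)^\perp)^h$, so its rank is at least $hn\ge l/4$.

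**The Stream.** Put $\Gamma=(\rho+1)(l^8+1)$. Each phase has $8\Gamma$ arms, so $l^8\le N=8r\Gamma\le(\rho+1)l^9$. Each arm of phase $j$ is generated as follows.

1. Independently draw $\xi$ uniformly from $[Q]^n$ and $Y$ uniformly among the subsets of $[m]$ of size $m/2$.
2. *Adaptive adversary only.* Find the active clusters with $u_0+\langle u,\xi\rangle=0$. If there are at most $m/4$ of them, add one element of $I(V)$ to $Y$ for each.
3. Draw a standard Gaussian vector in $F_j(\xi,Y)$. Scale it to norm $1$ if it is the first arm of the stream, and to norm $1/2$ otherwise.

This procedure depends on $a$ only through the $v_j$.

**Lemma 5.** *With probability $1-o(1)$, $K=O(Q\sqrt n\log^{3/2}N)$.*

*Proof.* For an integer $k$ and $i\in[m]$, consider

$$
\{(z_0,z):\langle a,z\rangle=kz_0\}^h\oplus\{y\in(\mathbb R^b)^m:y_i=0\}\oplus E.
$$

This subspace has dimension $d-h-b=l$. It contains $F_j(\xi,Y)$ whenever $k=\langle a,\xi\rangle$ and $i\notin Y$.

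The draws $\xi$ are independent of $a$. By Hoeffding's inequality, except with probability $2/N$, all $N$ values $\langle a,\xi\rangle$ lie within $Q\sqrt{n\ln N}$ of their common mean given $a$.

Every $Y$ has at most $3m/4$ elements. So in any subfamily of these sets, some index is omitted by at least a quarter of them. Choosing greedily gives $O(\log N)$ indices such that each $Y$ omits one. Multiplying the numbers of values $k$ and indices $i$ proves the lemma. ∎

Put $H=1/(4\mu)$ for the oblivious stream and $H=m/(16\mu)$ for the adaptive adversary. Say that an arm *escapes* if it lies in the span of no existing cluster.

**Lemma 6.** *Assume the conclusion of Lemma 3(iii). Suppose that, just before an arrival, the total rank is at most $l^8$ and fewer than $H$ clusters are active. Then the arm escapes with conditional probability at least $1/2$.*

*Proof.* Almost surely, the arm lies in a cluster span $V$ only if $F_j(\xi,Y)\subseteq V$, which requires $V\supseteq E$. There are at most $l^8$ clusters. We apply (1) in three cases.

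If $\dim A(V)\ge2$, then $(1,\xi)$ must satisfy two independent equations. They are either inconsistent or determine two coordinates of $\xi$. This has probability at most $Q^{-2}=1/(16l^8)$.

If $\dim A(V)=0$, then $|I(V)|>9\log_2l$ by (2). The set drawn in step 1 misses $I(V)$ with probability at most $2^{-|I(V)|}\le l^{-9}$, and step 2 only enlarges it. Summed over all clusters, the first two cases contribute at most $1/16$.

If $\dim A(V)=1$, then (1) requires the cluster to be active and $u_0+\langle u,\xi\rangle=0$. By Lemmas 3(iii) and 4, the expected number of such clusters is less than $H\mu$. For the oblivious stream, $H\mu=1/4$. For the adaptive adversary, $H\mu=m/16$, so their number exceeds $m/4$ with probability at most $1/4$. When it does not, step 2 makes (1) fail for all of them.

In both settings, the arm fails to escape with probability at most $1/16+1/4$. ∎

**Proof of Theorem 1.** We show that, with probability $1-o(1)$,

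$$
D\ge\frac l4\Big\lceil\frac r{\rho+1}\Big\rceil H. \tag{3}
$$

The right side is at most $l^{7.5}$, so only runs with $D\le l^8$ need attention.

*Every phase reaches $H$ active clusters.* An escaping arm either triggers a rebuild or raises the total rank by one, and insertions never lower the total rank. A run with $D\le l^8$ therefore has at most $\Gamma$ escapes.

Define the *checkpoint* of a phase as the first moment, just before one of its arrivals, at which at least $H$ clusters are active. Assume the conclusion of Lemma 3(iii). By Lemma 6, the probability that $D\le l^8$ and a given phase has no checkpoint is at most
$$\Pr[\operatorname{Bin}(8\Gamma,1/2)\le\Gamma]\le e^{-\Gamma}.$$
The sum over the $r\le l$ phases is $o(1)$.

*No cluster is active at two checkpoints without a rebuild in between.* For $j<2r$, list the normals of the active clusters at checkpoint $j$. Use the empty list if that checkpoint does not exist or has more than $l^8$ clusters. The list is computed from $v_1,\dots,v_j$ and independent randomness. Given $a$, the vector $v_{j+1}$ is independent of the list. By Lemma 3(i) and (ii), some listed normal is orthogonal to $v_{j+1}$ with probability at most
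$$2l^82^{-n/2}+l^{-2}.$$
Again the sum over phases is $o(1)$. Assume that none of these events occurs.

Between rebuilds, a cluster's span $V$ only grows, so $A(V)$ only shrinks. If a cluster active at checkpoint $j$ were active in a later phase, it would have the same normal. That normal would be orthogonal to $v_{j+1}$, which we have excluded.

*Counting.* The rebuilds divide the $r$ checkpoints into at most $\rho+1$ groups. One group has at least $\lceil r/(\rho+1)\rceil$ checkpoints. At its last checkpoint there are at least $\lceil r/(\rho+1)\rceil H$ distinct clusters of rank at least $l/4$. This proves (3).

Finally, $\lceil r/(\rho+1)\rceil=\Omega(G_b/\log^2l)$. For the oblivious stream, Lemma 5 gives

$$
\frac HK=\Omega\Big(\frac{\sqrt{s/n}}{\log^{3/2}N}\Big)=\Omega(\log^{-2}N).
$$

For the adaptive adversary, $H$ is larger by the factor $m/4=\Omega(l/b)$. Every cluster has rank at most $2l$, so $M\ge D/(2l)$. ∎

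**Remark.** The construction has $d$ close to $l$. For a deterministic rule with $\rho=0$, it can be repeated in any number of mutually orthogonal copies of $\mathbb R^d$, one after another. The rule's restriction to each copy is again a rule. Total ranks add over the copies and $K$ is subadditive. The bound in (b), with $\log l$ in place of $\log N$, therefore also holds for arms spanning more than $l^2$ dimensions, which is the regime CBL is designed for.

### 5.3 Proof of the Upper Bounds

**Proof of Lemma 1.** By induction, $|w|<\tau K_i\le2^\Lambda$ before each step. Each step thus adds mass at most $2$, and a halving restores the inequality when needed. This gives $|w|\le\tau K+2\le2\tau K$.

Consider any finite initial part of the run, containing $R$ halvings. We first show that at most

$$
K_i(2l\Lambda+R) \tag{4}
$$

of its steps are spent on $x_1,\dots,x_i$. Fix an optimal cover of these arms, and charge each step to a covering subspace $V^*$ that contains the current arm $x$.

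For each $V^*$, track a subspace $U\subseteq V^*$, initially $\{0\}$, and the potential $\phi=\min\{1,\log_2w(U)\}$, initially $0$. A step charged to $V^*$ is of one of two kinds.

- If $x\in U$, then $w(U)<1$ is doubled, and $\phi$ rises by $1$.
- If $x\notin U$, replace $U$ by $U+\mathbb Rx$. Then $\phi$ falls by at most $\Lambda$. This happens at most $l$ times.

Other steps do not lower $\phi$, and a halving lowers it by at most $1$. So $V^*$ is charged at most $l+(1+l\Lambda+R)\le2l\Lambda+R$ times, which proves (4).

An epoch that ends with a halving at arm $i$ began with mass at most $\tau K_i/2+1$. It therefore contains at least $\tau K_i/8$ steps. Let $R_e$ count the halvings with $2^{e-1}<K_i\le2^e$. Applying (4) at the last of them gives
$$R_e\,\tau\,2^e/16\le2^e(2l\Lambda+R).$$
There are at most $\Lambda$ values of $e$, so

$$
R\le\frac{16\Lambda}\tau(2l\Lambda+R)\le\frac l{2G}+\frac R4.
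$$

Hence $R\le2l/(3G)<\min\{l,\rho+1\}$, and (4) bounds the number of steps by $3Nl\Lambda$. These bounds hold for every finite initial part, so the run terminates and satisfies them. ∎

**Proof of Lemma 2.** Draw independent samples $S,S'$ of size $k\ge8/\epsilon$ from $\nu$. Suppose $S$ fails to cover some $x\ne0$ with $\nu[x]\ge\epsilon$. With conditional probability at least $1/2$, at least $\epsilon k/2$ members of $S'$ contain $x$. Their intersection contains $x$, so it lies in no member of $S$. It is also the intersection of at most $l$ of them, since dimensions start at $l$ or less and remain positive.

Now condition on the $2k$ draws and split them at random into $S$ and $S'$. There are at most $(2k)^l$ intersections of at most $l$ draws. For each, the probability that it lies in at least $\epsilon k/2$ draws, all assigned to $S'$, is at most $2^{-\epsilon k/2}$. Hence $S$ fails with probability at most $2(2k)^l2^{-\epsilon k/2}$. This is below $1$ for some $k=O((l/\epsilon)\log(2l/\epsilon))$. ∎

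**Proof of Theorem 2.** Lemma 1 bounds the rebuilds. At any time, the partition consists of at most $K$ clusters from the last rebuild, the clusters selected in the current epoch, and any singletons. Also, $w[x_i]\ge1$ when $x_i$ is placed.

In the randomized version, the measures $\nu_j$ depend only on the stream. An arm therefore becomes a singleton with probability at most $e^{-2\Lambda}\le1/(2N^2)$. The number of selections in an epoch is a sum of independent indicators with mean at most $4\Lambda\tau K$. By Chernoff's bound it exceeds $8\Lambda\tau K$ with probability at most $e^{-\Lambda\tau}$. A union bound over the arms and the at most $l$ epochs proves the claim.

In the deterministic version, an epoch has fewer than $2^\Lambda$ indices. Each prefix is thus a disjoint union of at most $\Lambda$ completed dyadic intervals. One of them has $\nu_J[x_i]\ge1/\Lambda$, so no singleton is opened.

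An interval with $|\nu_J|<1/\Lambda$ needs no selection. Otherwise Lemma 2, with $\epsilon=1/(\Lambda|\nu_J|)$, bounds its selections by $O(l\Lambda^2|\nu_J|)$. Each index lies in at most $\Lambda$ completed intervals. An epoch therefore makes $O(l\Lambda^3\tau K)=O(KlG\Lambda^5)$ selections. ∎

### 5.4 Proof of the Regret Bounds

**Proof of Theorem 3(a).** This is the usual argument for CBL. Each cluster has $\ln\det\Sigma_k\le l\ln(1+T/l)$. By Theorem 2 of Abbasi-Yadkori et al. (2011) and a union bound over clusters, with probability at least $1-1/T$,

$$
\|\hat\theta_k-\theta^*\|_{\Sigma_k}\le1+\sqrt{\ln\det\Sigma_k+2\ln(NT)}\le\beta
$$

for all clusters and rounds. The regret of a round is then at most $2\beta\|x\|_{\Sigma_k^{-1}}$, where $x$ is the arm played. By their Lemma 11, the squares of these widths sum to at most $2\ln\det\Sigma_k$ within a cluster. Cauchy–Schwarz bounds the regret by $2\beta\sqrt{2lMT\ln(1+T/l)}$. Now apply Theorem 2. ∎

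**Proof of Theorem 3(b).** Use Section 5.2 with $b=1$ and $\rho=0$, and let all arms arrive before round one.

*The arms are well conditioned.* Put $p=\dim E\ge l/3$ and $q=\lfloor l/(200\ln N)\rfloor$. Before scaling, the $E$-components of the arms are independent standard Gaussians. A $p\times q$ Gaussian matrix has least singular value below $\sqrt p-\sqrt q-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt p/4$ and a union bound over at most $N^q$ sets of arms. Also, with probability $1-o(1)$, all unscaled arms have norm at most $2\sqrt l$. So with probability $1-o(1)$, any $q$ or fewer scaled arms have least singular value at least
$$\frac{\sqrt p/2}{4\sqrt l}\ge\frac1{14}.$$

By averaging, fix a stream with this property on which the bound of Theorem 1 holds with probability at least $1/2$ over the rule's coins. For cluster $\mathcal C_k$, put $q_k=\min\{q,|\mathcal C_k|\}$. On that event, $\sum_kq_k\ge(q/l)D\ge D_0$, where $D_0\le N$ is fixed and

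$$
D_0=\Omega(Kl^2/\log^5N)\ \text{ (randomized)},\qquad
D_0=\Omega(Kl^3/\log^5N)\ \text{ (deterministic)}.
$$

*Some arm always has a large width.* Suppose cluster $k$ has been pulled $n_k$ times. Choose $q_k$ of its arms, and let $\Pi$ project onto their span. Their squared widths sum to at least

$$
\frac{\operatorname{tr}(\Pi\Sigma_k^{-1})}{196}
\ge\frac{q_k^2}{196\operatorname{tr}(\Pi\Sigma_k)}
\ge\frac{q_k^2}{196(q_k+n_k)}.
$$

One of them thus has squared width at least $q_k/(196(q_k+n_k))$. Since $\sum_kn_k\le T$, some cluster has $q_k/(q_k+n_k)\ge D_0/(D_0+T)$. So in every round, some arm has width at least $\frac1{20}\sqrt{D_0/T}$.

*The best arm is played in at most half of the rounds.* Take zero noise and

$$
\theta^*=\varepsilon x_1,\qquad \varepsilon=\frac{\beta-1}{60}\sqrt{D_0/T}.
$$

Here $\varepsilon\le1$ because $T\ge N^2$. The error of an estimated reward is $|\langle\Sigma_k^{-1}\theta^*,x\rangle|\le\|x\|_{\Sigma_k^{-1}}$. The largest index is therefore always at least $-\varepsilon+3\varepsilon=2\varepsilon$.

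After $t\ge1$ pulls of $x_1$, its index is at most $\varepsilon+(\beta+1)/\sqrt t$. It is thus pulled at most
$$1+(\beta+1)^2/\varepsilon^2=O(T/D_0)\le T/2$$
times. Every other arm has norm $1/2$, and hence gap at least $\varepsilon/2$. The regret is at least $\varepsilon T/4=\Omega(\sqrt{lD_0T})$. ∎

### 5.5 Computation Analysis

Streaming CBL keeps the $O(l^2)$ regression update, since each cluster still works in at most $l$ coordinates. Algorithm 1 itself is not polynomial-time: it computes $K_i$ exactly and may keep weights on $N^{O(l)}$ subspaces. Theorem 1 shows that no further computation improves its ratios by more than logarithmic factors.

## 6 Conclusion

Forming rank-$l$ clusters online multiplies their number by $\widetilde\Theta(l)$ with randomization and by $\widetilde\Theta(l^2)$ without it, in the worst case. Rebuilds reduce these factors in inverse proportion, down to $1$ and $l$ respectively. The guarantee of CBL therefore extends to arriving arms by insertion alone only at a polynomial cost in the rank.

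The regret lower bound concerns CBL with an arbitrary clustering rule. It does not apply to learners that share observations between clusters. Our bounds also leave open the optimal ratio when the rule may exceed the rank bound by a constant factor.

## 7 Use of AI Tools

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.
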